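\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title[Pattern preservation with unboundedly many switchings]{Pattern-preserving optimal control problems\\ with an unbounded number of switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
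Della Rossa and Freddi proved that a pattern with a fixed number of pieces passes from finite-horizon optimal controls to an infinite-horizon one. We allow the number of pieces, or more generally the variation $N_k$ of the control on the $k$-th horizon, to diverge. The problems are control-affine and coercive, with finite value and a non-negative running cost that is convex in the control. Let $\eps_k$ bound the gap between the finite- and infinite-horizon values, and suppose that the pattern withstands linear perturbations of the cost of $C^s$-size $r_k$. If $\sum_k(N_{k+1}^s\eps_k/r_k)^{1/(s+1)}<\infty$, the patterned controls are strongly precompact, the pattern is inherited, and every infinite-horizon optimal control lies in the closed convex hull of the patterned ones. The pattern can be lost when the terms of the series are of order $1/k$. For exponential rates we obtain the optimal bound on the Hausdorff dimension of the switching set. For generic costs no robustness is needed, and $N_k^s\eps_k\to0$ suffices if $\eps_k$ bounds the gap locally uniformly in the cost. Without robustness or genericity, no divergent sequence $N_k$ can be allowed.
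\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine how fast the complexity of finite-horizon optimal controls may grow with the horizon, if their structure is to survive on the infinite horizon. We consider the problems
\begin{equation}\label{eq:problem}
V_T:=\inf_u J_T(u),\qquad J_T(u):=\int_0^T\ell(t,x,u)\,dt,\qquad x'=a(t,x)+b(t,x)u,\quad x(0)=x_0,
\end{equation}
where $T\in(0,\infty]$. The integrand $\ell\ge0$ is convex in $u$ and may take the value $+\infty$, so that state constraints are included.

Della Rossa and Freddi \cite{DF} call such a family \emph{pattern preserving} if the following holds. Whenever a minimizing sequence for horizons $T_k\to\infty$ consists of $N$ weakly converging pieces with converging junction times, the concatenation of the limit pieces is optimal for $T=\infty$. Their main theorem derives this property from coercivity assumptions by $\Gamma$-convergence. With Alves Lima \cite{DFL}, they later obtained it from dissipativity with a coercive storage function. In both papers $N$ does not depend on $k$. Earlier work on the limit $T\to\infty$ includes \cite{CHL,MS,Rod}; in particular, \cite{MS} identifies the limit of the values with the value of a relaxed problem.

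As noted in \cite[Remark 2.4]{DFL}, pattern preservation amounts to the optimality of weak limits. It therefore transfers weakly closed properties. Being bang-bang with at most $N$ switchings is such a property, but being bang-bang is not. If the switchings are bounded in number on each fixed interval, a diagonal argument still works. If one only knows that there are $O(T)$ of them on $[0,T]$, they may accumulate in a fixed interval, and those results do not exclude a singular limit. The classical criteria that turn weak convergence into strong convergence \cite{Vis} do not help, since they assume strict convexity or extremality of the limit.

We prove that the bound on $N$ can be replaced by a growth condition, which compares the number of switchings with the gap $V_\infty-V_T$. Some further hypothesis is unavoidable: we show that the pattern can be lost however slowly $N$ diverges and however fast the gap closes. We give two hypotheses, each of which suffices.

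The first is that the finite-horizon pattern withstands small terms $\theta(t)\cdot u$ added to the running cost. For example, let $V_\infty-V_T=O(\e^{-\rho T})$, as happens for bounded costs with discount rate $\rho$. Suppose that there are bang-bang optimal controls with $O(\e^{\nu T})$ switchings for all $\theta$ of $C^s$-size at most $\e^{-\mu T}$. If
\[
s\nu+\mu<\rho,
\]
then the infinite-horizon problem has a bang-bang optimal control. Its switching set, understood as the set of its non-Lebesgue points, has Hausdorff dimension at most $(s+1)\nu/(\rho-\mu+\nu)$. For $\nu>0$, neither the threshold nor the dimension can be improved. Moreover, the conclusions concern all infinite-horizon optimal controls, whereas \cite{DF,DFL} describe those that arise as limits.

The second hypothesis is that the cost is generic, in the sense of Baire, among such perturbations. Then the pattern has to be known for one cost only, as in \cite{DF}.

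The main observation is a duality argument. Robustness of the pattern places every nearly optimal control close, in a negative norm, to a function of controlled variation, and it does so at every shorter horizon. We then sum over the horizons as in Bernstein's inverse theorem of approximation theory \cite[Chapter 7]{DL}. The balance between an approximation error and a diverging regularity bound is also used in probability \cite{FP,BC}. Duality and interpolation were applied to the regularity of sub-Riemannian geodesics in \cite{LZ}, and the cost of approximating chattering controls by controls of bounded variation is estimated in \cite{CGPT}. Generic stability under linear perturbations is a classical theme \cite{EL,Phelps}.

Section \ref{sec:patterns} introduces patterns of increasing complexity. Section \ref{sec:main} lists the assumptions and states the results. Two preliminary tools are given in Section \ref{sec:tools}. Robust patterns are treated in Section \ref{sec:robust} and generic costs in Section \ref{sec:generic}. Section \ref{sec:examples} shows how robustness can be checked and proves the sharpness statements.

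\medskip
\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $p'$ is the exponent conjugate to $p$, and $\ip{\theta}{u}:=\int\theta\cdot u\,dt$. We write $\cD(I)$ for the $\R^m$-valued test functions on an open interval $I$, and $\Var(u;I)$ for the essential variation of $u$ on $I$. An integer $s\ge1$ is fixed throughout. For a bounded interval $I$, which will be clear from the context, we set
\[
[\theta]_s:=\|\theta^{(s)}\|_\infty,\qquad [w]_{-s}:=\sup\{\ip{\theta}{w}:\theta\in\cD(I),\ [\theta]_s\le1\}.
\]
A \emph{normal convex integrand} is a Lebesgue--Borel measurable function $\ell(t,x,u)$ which, for a.a.\ $t$, is lower semicontinuous in $(x,u)$ and convex in $u$. Constants $C,c>0$ may change from line to line and never depend on $k$.

\section{Patterns of increasing complexity}\label{sec:patterns}

Let $p\in(1,\infty]$. Let $U=\R^m$ if $p<\infty$, and let $U\subset\R^m$ be compact and convex if $p=\infty$. A control $u\in L^p((0,\infty),U)$ is \emph{admissible} if the solution $x^u$ of the Cauchy problem in \eqref{eq:problem}, with values in $\R^n$, exists on $[0,\infty)$. All infima are taken over admissible controls.

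A function $\theta\in L^{p'}((0,\infty),\R^m)$ will be called a \emph{price}. We put
\[
J_T^\theta(u):=J_T(u)+\int_0^T\theta\cdot u\,dt,\qquad V_T(\theta):=\inf_uJ_T^\theta(u),
\]
and we call $u$ \emph{$\eps$-optimal} for $J_T^\theta$ if $J_T^\theta(u)\le V_T(\theta)+\eps$.

\begin{defn}[pattern]
A \emph{pattern} is a set $\Gamma\subset(0,\infty)\times\R^n\times\R^m$ whose sections at fixed time are closed. An admissible control $u$ \emph{follows $\Gamma$} on $I$ if $(t,x^u(t),u(t))\in\Gamma$ for a.a.\ $t\in I$.
\end{defn}

No convexity is required of $\Gamma$. It may prescribe a finite set of values, as for bang-bang and bang-off-bang controls, or a finite list of continuous feedback laws. Switched systems correspond to the vertices of a simplex $U$. We measure complexity by the variation. If $U$ is compact, a piecewise constant control with $N$ switchings has variation at most $N\operatorname{diam}U$.

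The next definition involves the following sequences:
\begin{itemize}
\item increasing horizons $T_k\to\infty$, and non-decreasing windows $0<S_k\le T_k$ with limit $S\in(0,\infty]$;
\item non-decreasing bounds $N_k\ge1$, and radii $r_k>0$;
\item non-increasing errors $\eps_k>0$ such that $\eps_k\to0$ and $V_\infty-V_{T_k}\le\eps_k$.
\end{itemize}

\begin{defn}[robust pattern]\label{def:robust}
Let $\cP_k(\theta)$ be the set of controls $v$ that are $\eps_k$-optimal for $J_{T_k}^\theta$, follow $\Gamma$ on $(0,S_k)$, and satisfy $\Var(v;(0,S_k))\le N_k$. The pattern $\Gamma$ is \emph{robust} if, for every $k$,
\[
\cP_k(\theta)\neq\varnothing\qquad\text{for all }\theta\in\cD(0,S_k)\text{ with }[\theta]_s\le r_k .
\]
\end{defn}

The definition asks for one nearly optimal patterned control in each perturbed finite-horizon problem. These controls need not be unique, nor close to each other. The radii may tend to $0$, and the windows may be constant or diverge arbitrarily slowly.

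\section{Standing assumptions and main results}\label{sec:main}

The following hypotheses are in force from now on.
\begin{itemize}
\item[(H1)] The maps $a,b$ are Borel measurable. For each compact $H\subset\R^n$ there are $A_H\in L^1_{\rm loc}([0,\infty))$ and $B_H\in L^{p'}_{\rm loc}([0,\infty))$ such that, for a.a.\ $t$, the size and the Lipschitz constant on $H$ of $a(t,\cdot)$ are at most $A_H(t)$, and those of $b(t,\cdot)$ are at most $B_H(t)$.
\item[(H2)] The function $\ell$ is a normal convex integrand with values in $[0,+\infty]$. If $p<\infty$, then $\ell(t,x,u)\ge\alpha|u|^p-\gamma(t)$ for some $\alpha>0$ and $\gamma\in L^1(0,\infty)$.
\item[(H3)] If $T_k\to\infty$ and $u_k$ are admissible controls with $\sup_kJ_{T_k}(u_k)<\infty$, then the states $x^{u_k}$ are uniformly bounded on bounded intervals.
\item[(H4)] $V_\infty<\infty$.
\end{itemize}
Hypotheses (H1) and (H2) correspond to (A0) and (c) of \cite{DF}. Hypothesis (H3) is the coercivity with respect to $x$ of that paper; for $p<\infty$, the convergence of controls appearing there is to be read on bounded intervals. It holds, for instance, under a compact state constraint. Hypothesis (H4) excludes the case in which every control is optimal. The assumptions (A1), (a) and (b) of \cite{DF} are not used. By Lemma \ref{lem:weak} below, $V_T\to V_\infty$, so errors $\eps_k$ as in Section \ref{sec:patterns} always exist.

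\begin{theorem}[preservation of robust patterns]\label{thm:robust}
Let $\Gamma$ be robust, and suppose that
\begin{equation}\label{eq:series}
\sum_kd_k<\infty,\qquad\text{where}\quad d_k:=\Big(\frac{N_{k+1}^s\,\eps_k}{r_k}\Big)^{\frac1{s+1}}.
\end{equation}
Let $\cO$ be the set of optimal controls for $J_\infty$, and let $\cO_\Gamma$ be the set of those that follow $\Gamma$ on $(0,S)$.
\begin{enumerate}
\item Every sequence $u_k\in\cP_k(0)$ has a subsequence that converges, strongly in $L^1(0,S_j)$ for every $j$, to an element of $\cO_\Gamma$. In particular, $\cO_\Gamma\ne\varnothing$.
\item After restriction to $(0,S)$, the set $\cO$ is contained in the weak$^\star$ closed convex hull of $\cO_\Gamma$ in $L^p(0,S)$.
\item For every $j$ there is a constant $C$ with the following property. For all $u\in\cO$ and $k\ge j$ there is a function $w_k$ such that
\[
\Var(w_k;(0,S_j))\le N_k,\qquad\|u-w_k\|_{L^1(0,S_j)}\le C\sum_{i\ge k}d_i .
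\]
\end{enumerate}
\end{theorem}

Assertion (2) adds to \cite{DF} even when $N_k$ is bounded. For $S=\infty$, it shows that uniqueness among patterned controls implies uniqueness among all controls.

The \emph{switching set} $\Sigma(u)$ is the set of times $t\in(0,S)$ for which there is no $v\in\R^m$ with $h^{-1}\int_{t-h}^{t+h}|u-v|\to0$ as $h\to0^+$. If $u$ takes finitely many values, these are the times at which no value has density one.

\begin{cor}[exponential rates]\label{cor:exp}
Let $\Gamma$ be robust with $N_k=C\e^{\nu k}$, $\eps_k=C\e^{-\rho k}$ and $r_k=c\,\e^{-\mu k}$, where $\nu\ge0$, $\rho>0$, $\mu\in\R$ and $s\nu+\mu<\rho$. Put
\begin{equation}\label{eq:D}
D:=\frac{(s+1)\nu}{\rho-\mu+\nu}\in[0,1).
\end{equation}
Then the conclusions of Theorem \ref{thm:robust} hold. Moreover, every $u\in\cO$ satisfies $\dim_H\Sigma(u)\le D$ and, for every $j$,
\begin{equation}\label{eq:besov}
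\int_0^{S_j-h}|u(t+h)-u(t)|\,dt=O(h^{1-D})\qquad\text{as }h\to0^+.
\end{equation}
\end{cor}

In particular, if the gap closes exponentially while $N_k$ and $1/r_k$ grow subexponentially, the switching set has dimension zero.

Our second result needs no robustness. Fix $\kappa>0$, and let $\Theta$ be the completion of $\cD(0,\infty)$ in the norm
\[
\|\theta\|_\Theta:=\max_{0\le i\le s}\ \sup_{t>0}\ \e^{\kappa t}|\theta^{(i)}(t)| .
\]
This is a separable Banach space. By the Arzel\`a--Ascoli theorem it is compactly embedded in $L^{p'}(0,\infty)$.

\begin{theorem}[generic costs]\label{thm:generic}
There is a residual set $\cG\subset\Theta$ such that, for each $\theta\in\cG$, the functional $J_\infty^\theta$ has a unique optimal control $\bar u$, and the following holds. Let $T_k\to\infty$, and let $\eps_k>0$ satisfy $|V_\infty(\cdot)-V_{T_k}(\cdot)|\le\eps_k$ on a fixed neighbourhood of $\theta$ in $\Theta$. Let $L>0$, and let $u_k$ be $\eps_k$-optimal for $J_{T_k}^\theta$ with $\Var(u_k;(0,L))\le N_k$, where $N_k\ge1$. If
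\begin{equation}\label{eq:littleo}
N_k^s\,\eps_k\to0,
\end{equation}
then $u_k\to\bar u$ strongly in $L^1(0,L)$. If the controls $u_k$ follow a pattern on $(0,L)$, so does $\bar u$.
\end{theorem}

By Lemma \ref{lem:weak}, $V_T(\cdot)\to V_\infty(\cdot)$ uniformly on bounded subsets of $\Theta$. Hence one can always choose $\eps_k\to0$, and \eqref{eq:littleo} then allows $N_k\to\infty$.

In the last statement, $p=\infty$, $U=[-1,1]$, the state equation is linear and planar, and the problems satisfy (H1)--(H4). They involve a state constraint. The pattern is the bang-bang one, $|u|=1$, and $S_k=T_k$.

\begin{theorem}[sharpness]\label{thm:sharp}
In assertions \textup{(1)--(3)}, let $T_k=k+2$.
\begin{enumerate}
\item Let $1\le N_k\to\infty$ be non-decreasing and let $\eps_k\to0$ be strictly decreasing. There is a problem with $V_\infty-V_{T_k}=\eps_k$ whose optimal controls on $(0,T_k)$ are bang-bang with at most $CN_k$ switchings, while $J_\infty$ has no bang-bang optimal control.
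\item Let $\nu,\rho>0$. There is a problem whose bang-bang pattern is robust with
\[
N_k=C\e^{\nu k},\qquad\eps_k=\e^{-\rho k},\qquad r_k=c\,k^{s+1}\e^{(s\nu-\rho)k},
\]
while $J_\infty$ has no bang-bang optimal control.
\item Let $\nu,\rho>0$ and $s\nu+\mu<\rho$. There is a problem satisfying the hypotheses of Corollary \ref{cor:exp} whose unique infinite-horizon optimal control has a switching set of dimension exactly $D$.
\item There are a problem, horizons $T_k$ and an open ball of $\Theta$ on which $|V_\infty(\cdot)-V_{T_k}(\cdot)|\le C2^{-sk}$, with the following property. For every $\theta$ in the ball, the optimal controls for $J_{T_k}^\theta$ are bang-bang on $(0,T_k)$ with at most $C2^k$ switchings, while $J_\infty^\theta$ has no bang-bang optimal control.
\end{enumerate}
\end{theorem}

By (1), robustness and genericity cannot both be dropped. In (2), $d_k$ is of order $1/k$, and Theorem \ref{thm:robust} would apply if $k^{s+1}$ were replaced by any higher power of $k$. By (4), condition \eqref{eq:littleo} cannot be weakened to boundedness.

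\section{Weak compactness and interpolation}\label{sec:tools}

The first lemma is the direct method of the calculus of variations. For $\theta_k=0$ it gives the optimality of weak limits, which is the conclusion of \cite{DF}. We include the proof because the prices vary.

\begin{lemma}[weak compactness]\label{lem:weak}
Let $T_k\in(0,\infty]$ tend to $\infty$, and let $\theta_k\to\theta$ in $L^{p'}(0,\infty)$. Let $u_k$ be admissible with $\sup_kJ_{T_k}^{\theta_k}(u_k)<\infty$. Then $u_k\mathbf 1_{(0,T_k)}$ is bounded in $L^p$. A subsequence converges weakly$^\star$ to an admissible control $u$, with $x^{u_k}\to x^u$ locally uniformly and
\[
J_\infty^\theta(u)\le\liminf_kJ_{T_k}^{\theta_k}(u_k).
\]
Moreover, $J_\infty^\theta$ has an optimal control, and $V_{T_k}(\theta_k)\to V_\infty(\theta)\in\R$. Consequently, $V_\infty(\cdot)$ is continuous, and $V_T(\cdot)\to V_\infty(\cdot)$ uniformly on compact subsets of $L^{p'}$.
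\end{lemma}

\begin{proof}
Put $\tilde u_k:=u_k\mathbf 1_{(0,T_k)}$. This sequence is bounded if $p=\infty$. If $p<\infty$, it is bounded because
\begin{equation}\label{eq:coercive}
J_{T_k}^{\theta_k}(u_k)\ge\alpha\|\tilde u_k\|_p^p-\|\gamma\|_1-\|\theta_k\|_{p'}\|\tilde u_k\|_p .
\end{equation}
The same bounds and (H4) show that all the values are finite. Pass to a subsequence that realizes the lower limit and along which $\tilde u_k$ converges weakly$^\star$ to some $u$. Then $u$ is $U$-valued, and $\ip{\theta_k}{\tilde u_k}\to\ip{\theta}{u}$.

In particular, $J_{T_k}(u_k)$ is bounded. By (H3), on each interval $[0,T]$ the states $x_k:=x^{u_k}$ remain in a compact set $H$. Since $|x_k'|\le A_H+B_H|u_k|$ and $p'<\infty$, they are equicontinuous by H\"older's inequality. We may thus assume that $x_k\to x$ locally uniformly. By (H1), $a(\cdot,x_k)\to a(\cdot,x)$ in $L^1(0,T)$ and $b(\cdot,x_k)\to b(\cdot,x)$ in $L^{p'}(0,T)$. Passing to the limit in the integral equation gives $x=x^u$.

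By Ioffe's theorem \cite{Ioffe}, the integral over $(0,T)$ of a non-negative normal convex integrand is sequentially lower semicontinuous under strong $L^1$ convergence of $x$ and weak $L^1$ convergence of $u$. Since $\ell\ge0$, we obtain $J_T(u)\le\liminf_kJ_{T_k}(u_k)$. Letting $T\to\infty$ proves the stated inequality.

Applied to nearly optimal controls, this inequality yields existence and $V_\infty(\theta)\le\liminf_kV_{T_k}(\theta_k)$. On the other hand, $V_{T_k}(\theta_k)\le J_{T_k}^{\theta_k}(v)\to J_\infty^\theta(v)$ for each admissible $v$. Hence the values converge.
\end{proof}

Let $I=(0,L)$, and fix a scalar test function $\beta\ge0$ on $(0,1)$ with integral $1$. Given an integer $M\ge1$, divide $I$ into $M$ cells of length $h=L/M$. Let $\beta_i(t):=\beta(t/h-i+1)$. For $w\in L^1(I)$, denote by $P_hw$ the function equal to $\bar w_i:=h^{-1}\int\beta_iw\,dt$ on the $i$-th cell.

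\begin{lemma}[interpolation]\label{lem:interp}
Let $w\in L^1(I)$. The following hold, with constants depending only on $s$ and $L$.
\begin{enumerate}
\item $\|w-P_hw\|_1\le h\Var(w;I)$, and $P_hw\to w$ in $L^1(I)$ as $h\to0$.
\item There is $\varphi\in\cD(I)$ with $\ip{\varphi}{w}=\|P_hw\|_1$ and $\|\varphi^{(i)}\|_\infty\le Ch^{-i}$ for $0\le i\le s$.
\item Let $N\ge1$, $e>0$ and $d:=(N^se)^{1/(s+1)}$. If $\Var(w;I)\le N$ and $[w]_{-s}\le e$, then $\|w\|_1\le C(d+d^{s+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost everywhere on a cell, $|w-\bar w_i|$ is at most the variation of $w$ on that cell. This gives the inequality in (1). The convergence follows by density, since the operators $P_h$ are uniformly bounded on $L^1(I)$. For (2), take $\varphi=\sum\beta_i\bar w_i/|\bar w_i|$, where the sum runs over the cells with $\bar w_i\ne0$.

By (1) and (2), $\|w\|_1\le hN+Ch^{-s}e$. Choose $M=\lceil LN/d\rceil$. Then $hN\le d$ and $1/h\le N/d+1/L$. Therefore $\|w\|_1\le C(d+e)$, and $e\le d^{s+1}$.
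\end{proof}

\section{Robust patterns with increasing time horizons}\label{sec:robust}

Throughout this section $\Gamma$ is robust and \eqref{eq:series} holds. We use Helly's theorem: on a bounded interval, a family with bounded $L^1$ norm and bounded variation is precompact in $L^1$. We also use the following case of Fan's minimax theorem \cite{Fan}. Let $K$ be a compact convex subset of a normed space and let $B$ be a convex set. If $\Phi:K\times B\to\R$ is affine in each variable and continuous in the first, then $\min_K\sup_B\Phi=\sup_B\min_K\Phi$.

\begin{lemma}[duality]\label{lem:dual}
Let $I=(0,L)$ with $L\le S_k$. Let $u$ be admissible with $J_{T_k}(u)\le V_\infty+\eta$, where $\eta\ge0$. Then there is $w\in L^1(I)$ such that
\[
\Var(w;I)\le N_k,\qquad[u-w]_{-s}\le\frac{\eta+2\eps_k}{r_k}.
\]
\end{lemma}

\begin{proof}
Let $B:=\{\theta\in\cD(I):[\theta]_s\le r_k\}$, and choose $v_\theta\in\cP_k(\theta)$ for each $\theta\in B$. Comparing $v_\theta$ with $u$ gives
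\begin{equation}\label{eq:compare}
J_{T_k}(v_\theta)+\ip{\theta}{v_\theta}\le J_{T_k}(u)+\ip{\theta}{u}+\eps_k .
\end{equation}
Since $J_{T_k}(v_\theta)\ge V_{T_k}\ge V_\infty-\eps_k$, it follows that $\ip{\theta}{v_\theta-u}\le\eta+2\eps_k$.

The set $B$ is bounded in $L^\infty(I)$. Hence the functions $v_\theta$ are bounded in $L^p(I)$; for $p<\infty$ this follows from \eqref{eq:coercive} and \eqref{eq:compare}. Let $K$ be their closed convex hull in $L^1(I)$. The variation is convex and lower semicontinuous, so it is at most $N_k$ on $K$. By Helly's theorem $K$ is compact. The minimax theorem now gives
\[
r_k\min_{w\in K}[w-u]_{-s}=\sup_{\theta\in B}\min_{w\in K}\ip{\theta}{w-u}\le\sup_{\theta\in B}\ip{\theta}{v_\theta-u}\le\eta+2\eps_k.\qedhere
\]
\end{proof}

To prove assertion (2) of Theorem \ref{thm:robust}, we must tolerate errors somewhat larger than $\eps_k$. Choose a non-decreasing sequence $1\le\omega_k\to\infty$ with $\sum\omega_kd_k<\infty$ and $\omega_k\eps_k\to0$. Put
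\[
\eta_k:=\min_{i\le k}\omega_i\eps_i,\qquad\tilde d_k:=(N_{k+1}^s\eta_k/r_k)^{1/(s+1)}.
\]
Then $\eta_k\ge\eps_k$, the sequence $\eta_k$ decreases to $0$, and $\sum\tilde d_k<\infty$. Also $\eta_k/\eps_k\to\infty$. Indeed, for fixed $j$, the ratio $\omega_i\eps_i/\eps_k$ is at least $\omega_j$ if $j\le i\le k$, and it diverges with $k$ if $i<j$.

\begin{prop}[strong compactness]\label{prop:strong}
Let $v_k$ be admissible controls that, for large $k$, follow $\Gamma$ on $(0,S_k)$ and satisfy
\[
J_{T_k}(v_k)\le V_\infty+C_0\eta_k,\qquad\Var(v_k;(0,S_k))\le N_k .
\]
Then a subsequence converges to an element of $\cO_\Gamma$, strongly in $L^1(0,S_j)$ for every $j$.
\end{prop}

\begin{proof}
Fix $j$, let $I=(0,S_j)$, and let $k>j$ be large. The control $v_k$ is nearly optimal on each shorter horizon: since $\ell\ge0$,
\[
J_{T_i}(v_k)\le J_{T_k}(v_k)\le V_\infty+C_0\eta_i\qquad\text{for }j\le i<k .
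\]
Lemma \ref{lem:dual} provides functions $w_{i,k}$ with
\[
\Var(w_{i,k};I)\le N_i,\qquad[v_k-w_{i,k}]_{-s}\le(C_0+2)\eta_i/r_i .
\]
Both bounds remain true for $i=k$ if we set $w_{k,k}:=v_k$. The difference $w_{i+1,k}-w_{i,k}$ has variation at most $2N_{i+1}$ and negative norm at most $(C_0+2)(\eta_i/r_i+\eta_{i+1}/r_{i+1})$. Since $(N_i)$ is non-decreasing and $(\tilde d_i)$ is bounded, Lemma \ref{lem:interp}(3) yields
\[
\|w_{i+1,k}-w_{i,k}\|_{L^1(I)}\le C(\tilde d_i+\tilde d_{i+1}),
\]
with $C$ independent of $i$ and $k$. Summing, we obtain
\begin{equation}\label{eq:telescope}
\|v_k-w_{l,k}\|_{L^1(I)}\le C\sum_{i\ge l}\tilde d_i\qquad\text{for }j\le l\le k .
\end{equation}

The sequence $(v_k)$ is bounded in $L^1(I)$ by Lemma \ref{lem:weak}. For fixed $l$, the functions $w_{l,k}$ are therefore bounded in $L^1(I)$, and their variation is at most $N_l$. They form a precompact set. The right-hand side of \eqref{eq:telescope} tends to $0$ as $l\to\infty$, so $(v_k)$ is totally bounded in $L^1(I)$.

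By Lemma \ref{lem:weak}, a subsequence converges weakly on bounded intervals to some $v\in\cO$, and the states converge locally uniformly. By a diagonal argument, we may assume that $v_k\to v$ in each $L^1(0,S_j)$ and almost everywhere on $(0,S)$. The sections of $\Gamma$ are closed, so $v$ follows $\Gamma$ on $(0,S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
If $u_k\in\cP_k(0)$, then $J_{T_k}(u_k)\le V_{T_k}+\eps_k\le V_\infty+\eta_k$. Thus (1) follows from Proposition \ref{prop:strong}.

To prove (2), fix $u\in\cO$ and $\theta\in\cD(0,S)$ with $[\theta]_s=1$. Put $t_k:=\min\{r_k,\eta_k\}$. We have $\eps_k/r_k\le d_k^{s+1}\to0$ and $\eps_k/\eta_k\to0$, so $\eps_k/t_k\to0$. For large $k$, choose $v_k\in\cP_k(t_k\theta)$. As in \eqref{eq:compare},
\begin{equation}\label{eq:select}
J_{T_k}(v_k)+t_k\ip{\theta}{v_k-u}\le V_\infty+\eps_k .
\end{equation}
By Lemma \ref{lem:weak}, $\ip{\theta}{v_k}$ is bounded. Hence $J_{T_k}(v_k)\le V_\infty+C_0\eta_k$, and by Proposition \ref{prop:strong} a subsequence converges to some $v\in\cO_\Gamma$. Inserting $J_{T_k}(v_k)\ge V_\infty-\eps_k$ in \eqref{eq:select} gives $\ip{\theta}{v_k-u}\le2\eps_k/t_k$. In the limit, $\ip{\theta}{v}\le\ip{\theta}{u}$. By homogeneity,
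\[
\inf_{v\in\cO_\Gamma}\ip{\theta}{v}\le\ip{\theta}{u}\qquad\text{for all }\theta\in\cD(0,S).
\]
Since $\cO$ is bounded in $L^p$, this extends by density to all $\theta\in L^{p'}(0,S)$. Assertion (2) follows from the Hahn--Banach theorem.

To prove (3), let $u\in\cO$ and $I=(0,S_j)$. For $k\ge j$, Lemma \ref{lem:dual} with $\eta=0$ gives $w_k$ with $\Var(w_k;I)\le N_k$ and $[u-w_k]_{-s}\le2\eps_k/r_k$. As above, $\|w_{k+1}-w_k\|_{L^1(I)}\le C(d_k+d_{k+1})$. So $(w_k)$ converges in $L^1(I)$. Its limit is $u$, because $[u-w_k]_{-s}\to0$. Summation gives (3).
\end{proof}

\begin{rem}
The convex hull in (2) cannot be omitted. Let $x'=u\in[-1,1]$ and $x(0)=0$, with zero cost under the constraint $x(t)\in\{-t,0,t\}$. For every price, one of the constant controls $\pm1$ is optimal. For the zero price, $u\equiv0$ is optimal too.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
We have $d_k=C\e^{-\sigma k}$ with $\sigma:=(\rho-\mu-s\nu)/(s+1)>0$, so \eqref{eq:series} holds. By Theorem \ref{thm:robust}(3), the integral in \eqref{eq:besov} is at most $C(h\e^{\nu k}+\e^{-\sigma k})$ for every $k\ge j$. For small $h$, take $k=\lceil\log(1/h)/(\sigma+\nu)\rceil$. Since $\sigma/(\sigma+\nu)=1-D$, we obtain \eqref{eq:besov}.

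The dimension bound follows from \eqref{eq:besov} by a standard covering argument. Consider the dyadic intervals $Q$ of length $2^{-i}$ whose concentric triples $3Q$ lie in $(0,S_j)$, and put
\[
\operatorname{osc}(Q):=|Q|^{-2}\int_{3Q}\int_{3Q}|u(t)-u(t')|\,dt\,dt' .
\]
By \eqref{eq:besov}, the sum of these numbers is at most $C2^{iD}$. Thus at most $Ci^22^{iD}$ of the intervals have $\operatorname{osc}(Q)>i^{-2}$; call them bad. The times lying in infinitely many bad intervals form a set of dimension at most $D$, because $\sum_ii^22^{iD}2^{-iD'}<\infty$ for $D'>D$.

Let $t\in(0,S_j)$ be any other time, and let $Q_i\ni t$ be the dyadic interval of length $2^{-i}$. For large $i$, the means of $u$ over $3Q_i$ and $3Q_{i+1}$ differ by at most $Ci^{-2}$. They converge to some $v$, and the mean of $|u-v|$ over $3Q_i$ tends to $0$. Since $3Q_i\supset(t-2^{-i},t+2^{-i})$, we have $t\notin\Sigma(u)$. Taking the union over $j$ completes the proof.
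\end{proof}

\section{Generic costs}\label{sec:generic}

We first show that, generically, an optimal control can be selected that is strongly continuous in the price.

\begin{lemma}[generic stability]\label{lem:stable}
There is a residual set $\cG\subset\Theta$ with the following property. For $\theta\in\cG$, the functional $J_\infty^\theta$ has a unique optimal control $\bar u$. If $\theta_k\to\theta$ in $\Theta$, there are optimal controls $v_k$ for $J_\infty^{\theta_k}$ with $v_k\to\bar u$ in $L^1(0,L)$ for every $L>0$.
\end{lemma}

\begin{proof}
The function $V_\infty(\cdot)$ is concave and continuous on the separable Banach space $\Theta$. By Mazur's theorem \cite{Phelps}, such a function is G\^ateaux differentiable on a residual set. If $v$ is optimal for $J_\infty^\theta$, then $V_\infty(\theta+\varphi)\le V_\infty(\theta)+\ip{\varphi}{v}$ for all $\varphi\in\Theta$. At a point of differentiability, this determines $v$.

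Let $q:=\min\{p,2\}$ and $Y:=L^q((0,\infty),\e^{-t}dt;\R^m)$. Weak$^\star$ convergence in $L^p$ implies weak convergence in $Y$. Let $\psi(\theta)$ be the infimum of $\|v\|_Y$ over the optimal controls for $J_\infty^\theta$. By Lemma \ref{lem:weak}, this infimum is attained and $\psi$ is lower semicontinuous. By Baire's theorem, $\psi$ is continuous on a residual set. Let $\cG$ be the intersection of the two residual sets.

Let $\theta_k\to\theta\in\cG$, and let $v_k$ attain $\psi(\theta_k)$. Lemma \ref{lem:weak} and uniqueness show that $v_k\to\bar u$ weakly in $Y$. Moreover, $\|v_k\|_Y\to\psi(\theta)=\|\bar u\|_Y$. Since $Y$ is uniformly convex, the convergence is strong.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\cG$ be as in Lemma \ref{lem:stable}, and let $I=(0,L)$. Put
\[
h_k:=L\big/\big\lceil(N_k\eps_k^{-1/s})^{1/2}\big\rceil,\qquad\delta_k:=(\eps_kh_k^{-s})^{1/2}.
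\]
By \eqref{eq:littleo}, $N_kh_k\to0$ and $\delta_k\to0$. Let $\varphi_k$ be given by Lemma \ref{lem:interp}(2) for $w=u_k-\bar u$ and $h=h_k$. Then
\[
\theta_k:=\theta-\delta_kh_k^s\varphi_k\to\theta\quad\text{in }\Theta .
\]
Let $v_k$ be as in Lemma \ref{lem:stable}. For large $k$,
\begin{align*}
V_\infty(\theta)+\ip{\theta_k-\theta}{v_k}&\le V_\infty(\theta_k)\le V_{T_k}(\theta_k)+\eps_k\\
&\le J_{T_k}^\theta(u_k)+\ip{\theta_k-\theta}{u_k}+\eps_k\le V_\infty(\theta)+\ip{\theta_k-\theta}{u_k}+3\eps_k .
\end{align*}
It follows that $\ip{\varphi_k}{u_k-v_k}\le3\delta_k$, and so
\[
\|P_{h_k}(u_k-\bar u)\|_{L^1(I)}=\ip{\varphi_k}{u_k-\bar u}\le3\delta_k+C\|v_k-\bar u\|_{L^1(I)}\to0 .
\]
By Lemma \ref{lem:interp}(1), both $u_k-P_{h_k}u_k$ and $\bar u-P_{h_k}\bar u$ tend to $0$ in $L^1(I)$. Hence $u_k\to\bar u$ in $L^1(I)$. Along a subsequence, the controls converge almost everywhere and, by Lemma \ref{lem:weak}, the states converge to $x^{\bar u}$ uniformly on $I$. Any pattern therefore passes to the limit.
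\end{proof}

\section{Applications and examples}\label{sec:examples}

\subsection{Checking robustness}
In Pontryagin's principle, a price is added to the switching function and does not appear in the adjoint equation. Robustness can thus be obtained from finite-horizon estimates, even if these deteriorate as the horizon grows.

For instance, let $U=[-1,1]$ and $S_k\equiv S$. Suppose that, for each $\theta\in\cD(0,S)$ with $[\theta]_s\le r_k$, some optimal control for $J_{T_k}^\theta$ equals $-\operatorname{sign}(\phi+\theta)$ wherever $\phi+\theta\neq0$. Here $\phi$ may depend on $k$ and $\theta$. Suppose that on $[0,S]$
\[
\max_{0\le i\le s}|\phi^{(i)}(t)|\ge c_k,\qquad\max_{1\le i\le s+1}|\phi^{(i)}(t)|\le M_k,\qquad4\max\{1,S\}^sr_k\le c_k .
\]
On each interval of length $c_k/(2M_k)$, some derivative of $\phi+\theta$ of order at most $s$ does not vanish. By Rolle's theorem, the bang-bang pattern is robust with $N_k=C\max_{i\le k}(1+M_i/c_i)$.

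In the next illustration the bounds on the costate grow exponentially, because the discount does not dominate the dynamics.

\begin{prop}[small discount]
Let $p=\infty$. Let $a,b$ be autonomous, bounded and $C^1$ with bounded derivatives, and suppose that $|D_x(a(x)+b(x)u)|\le\Lambda$ for all $x$ and all $u\in U$. Let
\[
\ell(t,x,u)=\e^{-\rho t}\big(\ell_1(x)+\ell_2(u)\big),\qquad0<\rho<\Lambda,
\]
where $\ell_1\ge0$ is bounded and $C^1$ with bounded gradient, and $\ell_2:\R^m\to[0,\infty)$ is strongly convex. Then every optimal control for $J_\infty$ satisfies \eqref{eq:besov} on each bounded interval, with $D=2(\Lambda-\rho)/(2\Lambda-\rho)<1$. Its switching set has dimension at most $D$.
\end{prop}

\begin{proof}
Fix $S<\infty$, and take $s=1$, $S_k=S$, $T_k=S+k$ and $\nu=\Lambda-\rho$. Hypotheses (H1)--(H4) hold, and $V_\infty-V_{T_k}\le C\e^{-\rho k}$. For $\theta\in\cD(0,S)$, the direct method gives an optimal control $v$ for $J_{T_k}^\theta$.

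By Pontryagin's principle \cite[Chapter 6]{Vinter}, there is a costate $\pi$ with $\pi(T_k)=0$ and $|\pi'|\le\Lambda|\pi|+C\e^{-\rho t}$ such that, for a.a.\ $t$, the value $v(t)$ minimizes
\[
u\mapsto\ell_2(u)+\e^{\rho t}\big(\theta(t)+b(x^v(t))^\top\pi(t)\big)\cdot u
\]
over $U$. Gr\"onwall's lemma gives $|\pi|+|\pi'|\le C\e^{\nu k}$ on $[0,S]$. By strong convexity, the minimizer is a Lipschitz function of the coefficient of $u$. Therefore $\Var(v;(0,S))\le C(\e^{\nu k}+[\theta]_1)$. Corollary \ref{cor:exp} applies with $\mu=-\nu$ and with $\Gamma$ the whole space.
\end{proof}

\subsection{Sharpness of the results}
All the examples use $U=[-1,1]$ and the state equation
\begin{equation}\label{eq:tree}
y'=\mathbf 1_{(1,2)}(t)\,u,\qquad z'=\big(1-\mathbf 1_{(1,2)}(t)\big)\frac{1-u}2,\qquad y(0)=z(0)=0 .
\end{equation}
On $(0,1)$ the controller chooses a label $z$. A state constraint then forces, on $(1,2)$, the control attached to that label.

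\begin{lemma}[realization]\label{lem:real}
Let $2=T_0<T_1<\dots$ diverge, let $\eps_k\to0$ be strictly decreasing, and put $\delta_k:=\eps_k-\eps_{k+1}$. Let $0<e_k\to0$ be non-increasing. Let $\cC_k$ be non-empty finite sets of $\{\pm1\}$-valued step functions on $(1,2)$ such that:
\begin{itemize}
\item[(i)] all sequences $w_k\in\cC_k$ converge weakly$^\star$ to one function $w_\infty$;
\item[(ii)] the numbers $g_k(\theta):=\min_{w\in\cC_k}\int_1^2\theta w\,dt$ satisfy $g_k(\theta)\le g_j(\theta)+e_k[\theta]_s$ for all $j>k$ and $\theta\in\Theta$.
\end{itemize}
Then there is a running cost for \eqref{eq:tree} satisfying \textup{(H1)--(H4)} with the following properties.
\begin{enumerate}
\item $V_\infty-V_{T_k}=\eps_k$. The only optimal control for $J_\infty$ is the control $u_\infty$ equal to $w_\infty$ on $(1,2)$ and to $1$ elsewhere.
\item If $\theta\in\Theta$ and $[\theta]_s\le\delta_k/(4e_k)$, then $J_{T_k}^\theta$ has optimal controls. On $(0,T_k)$, each of them is bang-bang, coincides on $(1,2)$ with an element of $\cC_1\cup\dots\cup\cC_k$, and has at most three other switchings.
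\end{enumerate}
\end{lemma}

\begin{proof}
To the pairs $(k,w)$ with $w\in\cC_k$ assign distinct labels $\zeta\in(0,\min\{e_k,1/2\})$. Let $Z_k$ be the set of labels of level $k$. The set $Z:=\{0\}\cup\bigcup_kZ_k$ is countable and compact, and its non-zero points are isolated. To a label $\zeta$ attach the control equal to $-1$ on $(0,\zeta)$, to $w$ on $(1,2)$, and to $1$ elsewhere. To the label $0$ attach $u_\infty$, which we regard as having level $\infty$.

Let $X(t)$ be the set of states reached at time $t$ by the labelled controls. By (i), the graph of $X$ is closed. Set $\ell=+\infty$ off this graph. On the graph, set $\ell=0$ for $t\le2$ and, with $Z_0:=\varnothing$ and $\delta_0:=0$,
\[
\ell=\frac{\delta_k\mathbf 1_{Z\setminus Z_k}(z)+2\delta_{k-1}\mathbf 1_{Z_{k-1}}(z)}{T_k-T_{k-1}}\qquad\text{for }T_{k-1}<t\le T_k .
\]
For fixed $t$, this function is continuous on $X(t)$. Hence (H1)--(H3) hold.

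We claim that a control of finite cost on $(0,T)$, with $T>2$, coincides there with a labelled control. The function $t-z(t)$ is non-decreasing and is positive at $t=1$. Let $\zeta$ be its last zero. On $(\zeta,T)$ the continuous function $z$ takes values in the countable set $Z$. It is therefore constant, and equal to $\zeta\in Z$. This determines $u$ outside $(1,2)$. Since labels are distinct, the constraint then determines $y$, and so $u$ on $(1,2)$.

We have $J_{T_k}(u_\infty)=\eps_1-\eps_{k+1}$, which gives (H4). For a control $u$ of level $j$,
\begin{equation}\label{eq:levels}
J_{T_k}(u)-J_{T_k}(u_\infty)=\begin{cases}\delta_j&\text{if }j<k,\\-\delta_k&\text{if }j=k,\\0&\text{if }j>k.\end{cases}
\end{equation}
Thus $V_{T_k}=\eps_1-\eps_k$, and $V_\infty=\eps_1$ is attained only by $u_\infty$. This proves (1).

Let $u^*$ be a control of level $k$ that attains $g_k(\theta)$, and let $u$ have level $j\in(k,\infty]$. By (i), inequality (ii) extends to $j=\infty$. Outside $(1,2)$ the two controls differ only within $(0,\min\{e_k,1/2\})$. There $|\theta|\le[\theta]_s$, because $\theta$ and its derivatives up to order $s$ vanish at $0$. Hence
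\[
J_{T_k}^\theta(u^*)-J_{T_k}^\theta(u)\le-\delta_k+3e_k[\theta]_s<0 .
\]
The minimum is therefore attained, and only among the finitely many labels of level at most $k$. This proves (2).
\end{proof}

Let $\xi$ be the Prouhet--Thue--Morse profile on $(0,1)$, that is, the product of the first $s$ Rademacher functions. It takes the values $\pm1$, has at most $2^s$ steps, and is orthogonal to the polynomials of degree less than $s$. Given an interval $Q$ and an integer $M\ge1$, let $\xi_{Q,M}$ consist of $M$ consecutive rescaled copies of $\xi$ on $Q$ and vanish elsewhere. Taylor's formula on each copy gives
\begin{equation}\label{eq:moments}
|\ip{\theta}{\xi_{Q,M}}|\le|Q|^{s+1}M^{-s}[\theta]_s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) Let $\cC_k:=\{\xi_{(1,2),\lceil N_k\rceil}\}$, $w_\infty=0$ and $e_k=2N_k^{-s}$. By \eqref{eq:moments}, Lemma \ref{lem:real} applies. The unique optimal control for $J_\infty$ vanishes on $(1,2)$.

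\smallskip
(2) Let $Q_1=(1,2)$, and let $Q_{2l},Q_{2l+1}$ be the two halves of $Q_l$. Then $|Q_l|\le2/l$. By induction on $k$, the intervals $Q_k,\dots,Q_{2k-1}$ partition $(1,2)$ up to endpoints. Put $M_l:=\lceil\e^{\nu l/2}\rceil$, $\xi_l:=\xi_{Q_l,M_l}$, and
\[
\cC_k:=\Big\{\sum_{l=k}^{2k-1}\pm\,\xi_l\Big\},
\]
where all choices of signs are allowed. These functions are bang-bang, with at most $2^s\sum_{l<2k}M_l\le C\e^{\nu k}$ switchings. Their primitives are bounded by $2/k$, so (i) holds with $w_\infty=0$.

Here $g_k(\theta)=-\sum_{l=k}^{2k-1}|\ip{\theta}{\xi_l}|$. For $j>k$, estimate \eqref{eq:moments} gives
\[
g_k(\theta)-g_j(\theta)\le\sum_{l\ge2k}|\ip{\theta}{\xi_l}|\le Ck^{-s-1}\e^{-s\nu k}[\theta]_s .
\]
So (ii) holds with $e_k=Ck^{-s-1}\e^{-s\nu k}$. Apply Lemma \ref{lem:real} with $\eps_k=\e^{-\rho k}$. The radius $\delta_k/(4e_k)$ equals $c\,k^{s+1}\e^{(s\nu-\rho)k}$, and $u_\infty$ again vanishes on $(1,2)$.

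\smallskip
(3) Let $\lambda:=2^{-1/D}\in(0,1/2)$. Let $E\subset[1,2]$ be the symmetric Cantor set whose $i$-th generation consists of $2^i$ intervals of length $\lambda^i$. It has measure zero and dimension $D$. Put $w_\infty:=\xi_{Q,1}$ on each gap $Q$ of $E$.

Let $i_k:=\lceil\nu k/\log2\rceil$. Define $w_k:=\xi_{Q,1}$ on each interval $Q$ of generation $i_k$, and $w_k:=w_\infty$ elsewhere. Then $w_k$ has at most $C\e^{\nu k}$ switchings, and $w_k\to w_\infty$ in $L^1$. For $j>k$, the difference $w_k-w_j$ is supported in the intervals of generation $i_k$. On each of them it is orthogonal to the polynomials of degree less than $s$. By Taylor's formula and \eqref{eq:D},
\[
|\ip{\theta}{w_k-w_j}|\le2\cdot2^{i_k}\lambda^{(s+1)i_k}[\theta]_s\le C\e^{-(\rho-\mu)k}[\theta]_s .
\]
Apply Lemma \ref{lem:real} with $\cC_k=\{w_k\}$, $e_k=C\e^{-(\rho-\mu)k}$ and $\eps_k=\e^{-\rho k}$. It gives robustness with $r_k=c\,\e^{-\mu k}$.

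On each interval of each generation, $w_\infty$ takes the values $1$ and $-1$ on sets of equal measure. Hence $E\subset\Sigma(u_\infty)$. Since $\Sigma(u_\infty)\setminus E$ is countable, the switching set has dimension $D$.

\smallskip
(4) Use the construction of (1) with $N_k=2^k$ and $\eps_k=2^{-sk}$, and take the horizons so large that $\e^{-\kappa T_k}\le\kappa\eps_k$. Then $e_k=2\eps_k$ and $\delta_k\ge\eps_k/2$. Let $\|\theta\|_\Theta<1/16$. Lemma \ref{lem:real}(2) applies for every $k$ and gives the claim about finite horizons.

For the control $u_j$ of level $j$ we have $|\ip{\theta}{u_j-u_\infty}|\le3e_j/16\le3\delta_j/4$. By \eqref{eq:levels}, $u_\infty$ is still the only optimal control for $J_\infty^\theta$, and
\[
-2\delta_k\le V_{T_k}(\theta)-J_{T_k}^\theta(u_\infty)\le0 .
\]
Finally, $|J_\infty^\theta(u_\infty)-J_{T_k}^\theta(u_\infty)|\le\eps_{k+1}+\e^{-\kappa T_k}/\kappa\le2\eps_k$. Therefore $|V_\infty(\theta)-V_{T_k}(\theta)|\le4\eps_k$.
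\end{proof}

\section{Conclusions}
For robust patterns and for generic costs, pattern preservation does not require a uniform bound on the number of pieces. That number may diverge at a rate governed by the gap between the finite- and infinite-horizon values. In both cases the convergence of the controls is strong, and the conclusions describe all infinite-horizon optimal controls. Our examples show that the exponents in \eqref{eq:series} and \eqref{eq:littleo} and the dimension \eqref{eq:D} cannot be improved under (H1)--(H4).

We have not shown that \eqref{eq:series} is necessary for arbitrary irregular sequences. Also, the examples use a state constraint with infinitely many branches, and we do not know whether better thresholds hold for smooth unconstrained problems.

\end{document}
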